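\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sd}{\ensuremath{\mathit{SD}}}
\newcommand{\dl}{\ensuremath{\mathit{DL}}}
\newcommand{\ul}{\ensuremath{\mathit{UL}}}
\newcommand{\pref}{\succsim}
\newcommand{\vx}[1]{\overline{#1}}

\begin{document}

\begin{frontmatter}
\title{Very Strong Participation and SD-Efficiency Are Incompatible for Anonymous and Neutral Rules with Ties and Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximal recursive rule is anonymous, neutral and ex post efficient, and Aziz (2016) showed that it satisfies very strong participation with respect to stochastic dominance (\sd). Brandl, Brandt, and Hofbauer (2015) asked whether very strong \sd-participation can be combined with \sd-efficiency. We show that for anonymous and neutral rules it cannot, provided that preferences may contain ties and there are sufficiently many alternatives. The impossibility persists if efficiency only rules out lotteries that \emph{every} agent strictly prefers, and if participation is weakened to its upward lexicographic version. Under the same assumptions, an efficient rule cannot satisfy strong \sd-participation while giving positive probability to each agent's most preferred class. The proofs are explicit and can be checked by hand, although the bound on the number of alternatives, $2^{1700}$, is very large.
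\end{abstract}
\end{frontmatter}

\section{Introduction}

A voting rule should give agents a reason to vote, and it should not select an outcome that they would all like to replace. For deterministic rules, the first aim has mostly been studied as the requirement that voting does no harm~\cite{FiBr83,Moul88}. A \emph{social decision scheme (SDS)} returns a lottery over the alternatives, so it can offer more: each vote can move some probability in the voter's favour.

Brandl, Brandt, and Hofbauer~\cite{BBH15} formalized this using stochastic dominance (\sd). Under \emph{strong \sd-participation}, an agent weakly prefers the lottery obtained by voting to the one obtained by abstaining. Under \emph{very strong \sd-participation}, the preference must be strict whenever there is room for improvement. They showed that random serial dictatorship (RSD) satisfies the latter property. Aziz~\cite{Aziz16} showed the same for the maximal recursive rule (MR), which runs in polynomial time. Aziz, Luo, and Rizkallah~\cite{ALR18} later gave a simpler such rule, called rank maximal equal contribution (RMEC).

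All three rules are anonymous, neutral and ex post efficient, but none is \sd-efficient (see Table~\ref{tab:rules}). Whether very strong \sd-participation is compatible with \sd-efficiency was asked in~\cite{BBH15}, and the question is restated in~\cite{Aziz16,Bran17,ABM17}. We answer it negatively for anonymous and neutral SDSs. Thus, in this class, the theorem on MR cannot be strengthened from ex post efficiency to \sd-efficiency, whichever rule is used and however much computation is allowed.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & RSD & MR & RMEC & BO & ESR\\
\midrule
Ex post efficiency & $+$ & $+$ & $+$ & $+$ & $+$\\
\sd-efficiency & $-$ & $-$ & $-$ & $+$ & $+$\\
\midrule
Strong \sd-participation & $+$ & $+$ & $+$ & $+$ & $-$\\
Very strong \sd-participation & $+$ & $+$ & $+$ & $-$ & $-$\\
Positive share & $+$ & $+$ & $+$ & $-$ & $+$\\
\bottomrule
\end{tabular}
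\caption{Known anonymous and neutral SDSs~\cite{BBH15,Aziz16,ALR18}. BO is the uniform lottery over the Borda winners, and ESR is egalitarian simultaneous reservation~\cite{AzSt14}. Our results show that, with ties and sufficiently many alternatives, no anonymous and neutral SDS improves on any of these columns.}
\label{tab:rules}
\end{table}

\paragraph{Contributions}
Suppose that preferences may contain ties and that there are at least $2^{1700}$ alternatives. Call an SDS \emph{weakly \sd-efficient} if there is never a lottery that every agent strictly \sd-prefers to its outcome.
\begin{itemize}
\item No anonymous, neutral and weakly \sd-efficient SDS satisfies very strong \sd-participation. This holds even for very strong participation with respect to the upward lexicographic (\ul) extension, which is a weaker requirement (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).
\item No anonymous, neutral and weakly \sd-efficient SDS satisfies both strong \sd-participation and \emph{positive share}, the requirement that each agent's most preferred class receives positive probability (Theorem~\ref{th:share}).
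\end{itemize}
The proofs use both anonymity and neutrality. They use participation only through two conditions on the support of the outcome.

\section{Related Work}

The question has a positive answer on two restricted domains. For strict preferences, random dictatorship is \sd-efficient and satisfies very strong \sd-participation~\cite{BBH15}. For dichotomous preferences, Aziz, Bogomolnaia, and Moulin~\cite{ABM17} proved that the Nash product rule has both properties. Positive share comes from the work of Bogomolnaia, Moulin, and Stong~\cite{BMS05} on the dichotomous domain.

Earlier impossibilities for \sd-participation restrict the rule in other ways. No majoritarian SDS satisfies \sd-participation and ex post efficiency~\cite{BBH15}, and no Condorcet extension satisfies strong \sd-participation once there are four alternatives and twelve agents~\cite{BGP17}.

The closest result is due to Brandt, Lederer, and Suksompong~\cite{BLS22}. They showed that, with at least four alternatives, no anonymous and neutral SDS satisfies efficiency and very strong participation with respect to the pairwise comparison extension. Their efficiency notion is stronger than \sd-efficiency. Their theorem holds for strict preferences, where the \sd\ versions of the axioms are compatible, so it does not settle the \sd\ question.

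We borrow a standard device from this literature: symmetry forces some alternatives to be equally likely, and efficiency then forces their probability to be zero (see, e.g., \cite{BBS16,BLS22}). It rests on the fact that \sd-efficiency depends only on the support of a lottery~\cite{ABB15}. Our contribution lies in the profiles to which the device is applied.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives. A \emph{profile} $R$ assigns a complete and transitive relation $\pref_i$ on $A$ to each agent $i$ in a finite non-empty set $N\subset\mathbb N$. We write $R-i$ and $R+i$ for the profiles obtained by removing and adding agent $i$. The equivalence classes of $\pref_i$, from best to worst, are $E_i^1,E_i^2,\dots$. A set $L\subseteq A$ is a \emph{lower contour set} of $i$ if $a\in L$ and $a\pref_i b$ imply $b\in L$. For a lottery $p$ and $B\subseteq A$, let $p(B)=\sum_{a\in B}p(a)$.

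An SDS $f$ maps every profile to a lottery. It is \emph{anonymous} if permuting the agents does not change the outcome, and \emph{neutral} if permuting the alternatives permutes the outcome in the same way. It satisfies \emph{positive share} if $f(R)(E_i^1)>0$ for every profile $R$ and each of its agents $i$.

We use two ways of comparing lotteries~\cite{BoMo01,Cho12}.
\begin{itemize}
\item \emph{Stochastic dominance:} $p\pref_i^{\sd}q$ if $p(L)\le q(L)$ for every lower contour set $L$ of $i$.
\item \emph{Upward lexicographic:} $p\pref_i^{\ul}q$ if $p$ and $q$ agree on all equivalence classes of $i$, or if $p(E)<q(E)$ for the worst class $E$ on which they differ.
\end{itemize}
The strict parts are written $\succ_i^{\sd}$ and $\succ_i^{\ul}$.

\paragraph{Efficiency and symmetry}
An SDS $f$ is \emph{\sd-efficient} if there are no profile $R$ and lottery $q$ such that $q\pref_i^{\sd}f(R)$ for all agents, with strict preference for some agent. It is \emph{weakly \sd-efficient} if there are no $R$ and $q$ such that $q\succ_i^{\sd}f(R)$ for all agents. Efficiency with respect to the downward lexicographic (\dl) extension implies \sd-efficiency~\cite{Aziz16}, which implies weak \sd-efficiency.

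An \emph{automorphism} of $R$ is a pair $(\alpha,\beta)$ of permutations of $N$ and $A$ such that $a\pref_i b$ if and only if $\beta(a)\pref_{\alpha(i)}\beta(b)$. If $f$ is anonymous and neutral, then $f(R)(\beta(a))=f(R)(a)$ for every automorphism and every $a$.

\begin{lemma}\label{lem:orbit}
Let $f$ be anonymous, neutral and weakly \sd-efficient. Let $G$ be a group of automorphisms of $R$, and let $u_a$ be the uniform lottery on the $G$-orbit of an alternative $a$. If some lottery $q$ satisfies $q\succ_i^{\sd}u_a$ for all agents $i$, then $f(R)(a)=0$.
\end{lemma}
\begin{proof}
The lottery $p=f(R)$ is constant on the orbit of $a$. If the orbit has probability $\varepsilon>0$, then $p+\varepsilon(q-u_a)$ is a lottery that every agent strictly \sd-prefers to $p$.
\end{proof}

With the trivial group, the lemma says that $a$ receives probability zero if some other alternative is strictly preferred to it by every agent.

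\section{Participation}

Let $\mathcal E\in\{\sd,\ul\}$. The following conditions are required for every profile $R$ with at least two agents and each of its agents $i$~\cite{BBH15}.
\begin{itemize}
\item \emph{Strong $\mathcal E$-participation:} $f(R)\pref_i^{\mathcal E}f(R-i)$.
\item \emph{Very strong $\mathcal E$-participation:} $f(R)\pref_i^{\mathcal E}f(R-i)$, and the preference is strict if some lottery is strictly $\mathcal E$-preferred by $i$ to $f(R-i)$.
\end{itemize}
We need only two consequences, again for all such $R$ and $i$.
\begin{itemize}
\item[(P1)] If $L$ is a lower contour set of $i$ and $f(R-i)(L)=0$, then $f(R)(L)=0$.
\item[(P2)] If $f(R-i)(E_i^2)=1$, then $f(R)(E_i^1)>0$.
\end{itemize}
The first statement of the next lemma is an instance of the relations between lottery extensions in~\cite{Aziz16}.

\begin{lemma}\label{lem:part}
Strong (very strong) \sd-participation implies strong (very strong) \ul-participation. Strong \ul-participation implies (P1), and very strong \ul-participation implies (P1) and (P2).
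\end{lemma}
\begin{proof}
Weak and strict \sd-preference imply weak and strict \ul-preference, respectively. Under either extension, a lottery $q$ can be strictly improved for $i$ exactly when $q(E_i^1)<1$. This proves the first statement.

Let $p=f(R)$ and $q=f(R-i)$. If $q(L)=0<p(L)$ for a lower contour set $L$, then the worst class on which the lotteries differ lies in $L$. Hence $q\succ_i^{\ul}p$, which proves (P1). If $q(E_i^2)=1$, then (P1) gives $p(E_i^1\cup E_i^2)=1$. Strict preference for $p$ then requires $p(E_i^1)>0$, which proves (P2).
\end{proof}

\section{Two Nested Symmetric Profiles}\label{sec:construction}

We construct a profile $R^-$ and a profile $R^+$ with eighteen further agents. The symmetries of $R^-$ will force a set $L$ of alternatives to have probability zero. The new agents rank $L$ low, so by (P1) it still has probability zero in $R^+$. The profile $R^+$ has a different symmetry, which maps $L$ to a set $L'$. Together, $L$ and $L'$ will contain all the most preferred alternatives of one agent.

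\subsection{Patterns}

Let $V$ consist of the fifteen two-element subsets of $\{1,\dots,6\}$, which we call \emph{vertices}. We write $\vx{12}$ for $\{1,2\}$, and similarly for the others. An \emph{edge} is a pair of disjoint vertices; this is the Kneser graph $K(6,2)$, on which $S_6$ acts. For $v\in V$, let $\Gamma_1(v)$ be the six vertices disjoint from $v$, and let $\Gamma_2(v)$ be the eight vertices that share exactly one element with $v$. Put $V_\ell=\Gamma_\ell(\vx{12})$ for $\ell\in\{1,2\}$.

A \emph{pattern} assigns to each vertex a non-negative integer or the symbol $\bot$. Table~\ref{tab:patterns} defines four patterns $g_1,\dots,g_4$ with \emph{sizes} $s_1,\dots,s_4$. For $X\subseteq V$, let $g_k^X$ be the pattern obtained from $g_k$ by replacing the values on $X$ with $\bot$.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|cc|cccc|c}
\toprule
 & & \multicolumn{2}{c|}{$V_1$} & \multicolumn{4}{c|}{$V_2$} & \\
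 & $\vx{12}$ & $\vx{34},\vx{35},\vx{36}$ & $\vx{45},\vx{46},\vx{56}$ & $\vx{13}$ & $\vx{14},\vx{15},\vx{16}$ & $\vx{23}$ & $\vx{24},\vx{25},\vx{26}$ & $s_k$\\
\midrule
$g_1$ & $0$ & $8$ & $8$ & $\bot$ & $\bot$ & $\bot$ & $\bot$ & $10$\\
$g_2$ & $0$ & $\bot$ & $\bot$ & $\bot$ & $\bot$ & $12$ & $12$ & $12$\\
$g_3$ & $0$ & $\bot$ & $\bot$ & $3$ & $3$ & $3$ & $3$ & $6$\\
$g_4$ & $0$ & $\bot$ & $0$ & $18$ & $\bot$ & $18$ & $\bot$ & $10$\\
\bottomrule
\end{tabular}
\caption{The four patterns. An entry gives the value at each vertex in its column.}
\label{tab:patterns}
\end{table}

The \emph{view} of a pattern from $v$ is the vector $(x_1,x_2,w_1,w_2)$, where $x_\ell$ is the sum of the numerical values on $\Gamma_\ell(v)$ and $w_\ell$ is the number of symbols $\bot$ on $\Gamma_\ell(v)$. The views of the four patterns from $\vx{12}$ are
\begin{align*}
\gamma_1&=(48,0,0,8), & \gamma_2&=(0,48,6,4),\\
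\gamma_3&=(0,24,6,0), & \gamma_4&=(0,36,3,6).
\end{align*}
A vector $\lambda\in\mathbb R^4_{\ge0}$ \emph{covers} a view if $\sum_k\lambda_k\gamma_k$ is at least as large as the view in the first two coordinates and at most as large in the last two. The \emph{cost} of $\lambda$ is $\sum_k\lambda_ks_k$.

\subsection{Admissible sets}

A set $X\subseteq V_1\cup V_2$ is \emph{admissible} for an edge $e$ if it satisfies two parity conditions.
\begin{itemize}
\item[(A1)] If $e\subseteq V_1$, then $|X\cap e|=1$. Otherwise, $|X\cap V_1|$ is even if $\vx{12}\in e$ and odd if $\vx{12}\notin e$.
\item[(A2)] If $e\subseteq V_2$, then $|X\cap e|=1$. Otherwise, $|X\cap V_2|$ is even.
\end{itemize}
The next three lemmas contain the facts about the graph that drive the construction.

\begin{lemma}\label{lem:switch}
Let $e$ and $e'$ be edges containing $v$, and let $X$ be admissible for $e$. There is a unique set $X'$ that is admissible for $e'$ and satisfies $X'\setminus\{v\}=X\setminus\{v\}$.
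\end{lemma}
\begin{proof}
If $v=\vx{12}$, the two edges have the same admissible sets, and none of these contains $v$.

If $v\in V_1$, then (A2) is the same condition for both edges and does not involve $v$. Condition (A1) for $e'$ prescribes the parity of the intersection with a set containing $v$. It therefore holds for exactly one of $X\setminus\{v\}$ and $X\cup\{v\}$.

If $v\in V_2$, then neither edge contains $\vx{12}$ or lies in $V_1$. The same argument applies with (A1) and (A2) exchanged.
\end{proof}

\begin{lemma}\label{lem:endpoint}
Let $X$ be admissible for the edge $\{v,v'\}$. If $g_k^X(u)$ is a positive number for some $u\in\Gamma_2(v)\cap\Gamma_2(v')$, then $g_k^X(v)=\bot$ or $g_k^X(v')=\bot$.
\end{lemma}
\begin{proof}
If the edge lies in $V_1$ or in $V_2$, one of its endpoints belongs to $X$. Otherwise we may assume that $v\in V_1$ and $v'\in V_2\cup\{\vx{12}\}$.

For $k\in\{2,3\}$, we have $g_k(v)=\bot$. For $k=4$, we have $u\in\{\vx{13},\vx{23}\}$. Since $v$ intersects $u$, it is one of $\vx{34},\vx{35},\vx{36}$, and so $g_4(v)=\bot$. For $k=1$, the vertex $u$ lies in $V_1$ and is disjoint from $\vx{12}$. Hence $v'\in V_2$, and so $g_1(v')=\bot$.
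\end{proof}

\begin{lemma}\label{lem:cover}
Let $X$ be admissible for an edge containing $v$. The view of $g_k^X$ from $v$ has a cover of cost at most $s_k$. If $v\ne\vx{12}$, it has a cover of cost strictly less than $s_k$.
\end{lemma}
\begin{proof}
Replacing a value with $\bot$ cannot increase $x_1,x_2$ or decrease $w_1,w_2$, so it preserves covers. For $v=\vx{12}$, we can therefore take the $k$th unit vector.

Let $v\ne\vx{12}$. The patterns $g_1$ and $g_3$ are invariant under the stabilizer of $\vx{12}$ in $S_6$. The pattern $g_2$ is invariant under permutations of $\{3,4,5,6\}$. The pattern $g_4$ is invariant under exchanging $1$ with $2$ and under permutations of $\{4,5,6\}$. It thus suffices to consider the vertices listed in Table~\ref{tab:covers}. The views in that table can be read off from Table~\ref{tab:patterns} and the sets
\begin{align*}
\Gamma_1(\vx{34})&=\{\vx{12},\vx{15},\vx{16},\vx{25},\vx{26},\vx{56}\}, &
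\Gamma_1(\vx{56})&=\{\vx{12},\vx{13},\vx{14},\vx{23},\vx{24},\vx{34}\},\\
\Gamma_1(\vx{13})&=\{\vx{24},\vx{25},\vx{26},\vx{45},\vx{46},\vx{56}\}, &
\Gamma_1(\vx{23})&=\{\vx{14},\vx{15},\vx{16},\vx{45},\vx{46},\vx{56}\},\\
\Gamma_1(\vx{14})&=\{\vx{23},\vx{25},\vx{26},\vx{35},\vx{36},\vx{56}\}.
\end{align*}

We ignore $X$ except when $k=1$ and $v\in V_2$. In that case, the view of $g_1$ is $(24,24,3,4)$. By (A1), the set $X$ contains a vertex of $V_1$, whose value $8$ is replaced with $\bot$. This vertex lies in $\Gamma_1(v)$ or in $\Gamma_2(v)$, which gives the second and third rows of the table. Every row displays a cover of cost less than $s_k$.
\end{proof}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccllllc}
\toprule
$k$ & $v$ & view & $\lambda$ & $\sum_l\lambda_l\gamma_l$ & cost & $s_k$\\
\midrule
1 & $\vx{34}$ & $(8,32,4,4)$ & $(\frac16,\frac23,0,0)$ & $(8,32,4,4)$ & $29/3$ & 10\\
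1 & $\vx{13}$ & $(16,24,4,4)$ & $(\frac13,\frac13,\frac13,0)$ & $(16,24,4,4)$ & $28/3$ & 10\\
1 & $\vx{13}$ & $(24,16,3,5)$ & $(\frac12,\frac14,\frac16,0)$ & $(24,16,\frac52,5)$ & $9$ & 10\\
\midrule
2 & $\vx{34}$ & $(24,24,3,6)$ & $(\frac12,\frac12,0,0)$ & $(24,24,3,6)$ & $11$ & 12\\
2 & $\vx{13}$ & $(36,12,3,6)$ & $(\frac34,0,\frac12,0)$ & $(36,12,3,6)$ & $21/2$ & 12\\
2 & $\vx{23}$ & $(0,36,6,4)$ & $(0,\frac34,0,0)$ & $(0,36,\frac92,3)$ & $9$ & 12\\
\midrule
3 & $\vx{34}$ & $(12,12,1,4)$ & $(\frac14,0,0,\frac13)$ & $(12,12,1,4)$ & $35/6$ & 6\\
3 & $\vx{13}$ & $(9,12,3,3)$ & $(\frac14,\frac14,0,0)$ & $(12,12,\frac32,3)$ & $11/2$ & 6\\
\midrule
4 & $\vx{34}$ & $(0,36,4,4)$ & $(0,\frac12,0,\frac13)$ & $(0,36,4,4)$ & $28/3$ & 10\\
4 & $\vx{56}$ & $(36,0,3,6)$ & $(\frac34,0,0,0)$ & $(36,0,0,6)$ & $15/2$ & 10\\
4 & $\vx{13}$ & $(0,18,3,6)$ & $(0,0,0,\frac12)$ & $(0,18,\frac32,3)$ & $5$ & 10\\
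4 & $\vx{14}$ & $(18,18,4,4)$ & $(\frac38,\frac14,\frac14,0)$ & $(18,18,3,4)$ & $33/4$ & 10\\
\bottomrule
\end{tabular}
\caption{The covers used in Lemma~\ref{lem:cover}.}
\label{tab:covers}
\end{table}

\subsection{Agents and alternatives}

Write $[n]=\{1,\dots,n\}$. A \emph{position} is a triple $(j,v,t)\in[10]\times V\times[18]$. The eighteen positions with the same $j$ and $v$ form the \emph{cell} $(j,v)$. The agents of $R^-$ are the $2520$ positions with $v\ne\vx{12}$. They form two \emph{groups} $C_1$ and $C_2$, according to whether $v\in V_1$ or $v\in V_2$. The agents of $R^+$ are these agents together with the cell $(1,\vx{12})$, which makes $2538$ in total.

A \emph{block} is a tuple $z=(k,\pi,X,W)$, where
\begin{itemize}
\item $k\in[4]$ and $\pi\in S_6$;
\item $X$ is admissible for the edge $\{\pi(\vx{12}),\pi(\vx{34})\}$;
\item $W=(W_u)_{u\in V}$ is a family of subsets of $[18]$, with $W_u=\emptyset$ if $g_k(u)=\bot$ and $|W_u|\le g_k(u)$ otherwise.
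\end{itemize}
The constraint on $W$ does not depend on $X$. The \emph{size} of $z$ is $s_k$, and its \emph{view} is the view of $g_k^X$ from $\pi(\vx{12})$. The block gives each pair $(v,t)\in V\times[18]$ the score
\[
z(v,t)=\begin{cases}
0 & \text{if } g_k^X(\pi(v))=\bot,\\
3 & \text{if } g_k^X(\pi(v))\ne\bot \text{ and } t\in W_{\pi(v)},\\
1 & \text{otherwise.}
\end{cases}
\]
There is also a \emph{blank} block, which has size $0$ and gives every pair the score $1$.

We now define a set $A_0$ of alternatives. Each $a\in A_0$ gives each position $i$ a score $\theta_i(a)\in\{0,1,2,3\}$. There are three kinds.
\begin{itemize}
\item A \emph{composite} alternative is a sequence $(z_1,\dots,z_{10})$ of blocks, possibly blank, of total size at most $60$. It gives position $(j,v,t)$ the score $z_j(v,t)$.
\item There is one \emph{simple} alternative for each pair of a position $i$ and a cell $K$. It gives score $3$ to $i$. It gives score $2$ to every other position that lies in $K$ or in the cell of $i$, and score $0$ to the rest.
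\item The \emph{compromise} $c$ gives every position the score $2$.
\end{itemize}
Alternatives with different descriptions are distinct, even if their scores agree.

Each edge has $2^{12}$ admissible sets, and each pattern has at most eight positive values. There are therefore at most $4\cdot720\cdot2^{12}\cdot2^{18\cdot8}+1<2^{168}$ blocks. Adding the $2700\cdot150$ simple alternatives and $c$ to the composite ones gives $|A_0|<2^{1681}$.

From now on we assume $m\ge2^{1700}$ and identify $A_0$ with a subset of $A$. Put $D=A\setminus A_0$ and fix a strict order on $D$. In $R^-$ and $R^+$, agent $i$ ranks $A_0$ by the score $\theta_i$, with higher scores preferred and equal scores tied. He ranks $D$ below $A_0$, in the fixed order.

\subsection{Symmetries}

Call an automorphism $(\alpha,\beta)$ of either profile \emph{score-preserving} if $\beta$ fixes $D$ pointwise and $\theta_{\alpha(i)}(\beta(a))=\theta_i(a)$ for all $a\in A_0$ and all agents $i$ of that profile. Let $G$ be the group of score-preserving automorphisms of $R^-$ that map each of $C_1$ and $C_2$ to itself.

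\begin{lemma}\label{lem:sym}
The group $G$ is transitive on $C_1$ and on $C_2$. Moreover, $R^+$ has a score-preserving automorphism that maps the cell $(1,\vx{12})$ to the cell $(1,\vx{34})$.
\end{lemma}
\begin{proof}
Each map $\alpha$ below permutes all positions and maps cells to cells. It therefore induces a permutation of the simple alternatives that preserves scores. We let $\beta$ fix $c$ and $D$, and describe it on the composite alternatives. Blank blocks always remain blank.

A permutation of the index $j$ is matched by permuting the ten blocks. A permutation of the index $t$ is matched by applying it to all sets $W_u$.

Next, let $\eta\in S_6$ fix the vertex $\vx{12}$, and put $\alpha(j,v,t)=(j,\eta(v),t)$. Replace each block $(k,\pi,X,W)$ with $(k,\pi\eta^{-1},X',W)$. Here $X'$ is the unique set that is admissible for $\{\pi(\vx{12}),\pi\eta^{-1}(\vx{34})\}$ and agrees with $X$ outside the vertex $\pi(\vx{12})$; it exists by Lemma~\ref{lem:switch}. This operation preserves sizes, and the same operation for $\eta^{-1}$ is its inverse. For $v\ne\vx{12}$, the sets $X$ and $X'$ agree at $\pi(v)$. Hence the new block gives $(\eta(v),t)$ the score that the old block gave $(v,t)$, and we obtain an element of $G$. The stabilizer of $\vx{12}$ is transitive on $V_1$ and on $V_2$, so the first statement follows.

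For the second statement, let $\sigma=(1\,3)(2\,4)\in S_6$, which exchanges $\vx{12}$ and $\vx{34}$. Put $\alpha(1,v,t)=(1,\sigma(v),t)$, and let $\alpha$ fix the positions with $j\ne1$. This permutes the agents of $R^+$. Replace the first block $(k,\pi,X,W)$ with $(k,\pi\sigma,X,W)$, and keep the other blocks. The edge of the first block is unchanged, so $X$ remains admissible. Since $\sigma$ is an involution, this is a bijection and it preserves scores.
\end{proof}

\section{Participation Incentives in Efficient Social Decision Schemes}

We single out the agent $i^*=(1,\vx{13},1)$. Let $U$ and $M$ be the sets of alternatives that give $i^*$ the scores $3$ and $2$, respectively. Both are non-empty, so they are his first and second equivalence classes. We first show that $i^*$ gets none of his favourite alternatives in $R^+$.

\begin{proposition}\label{prop:zero}
If $f$ is anonymous, neutral, weakly \sd-efficient and satisfies (P1), then $f(R^+)(U)=0$.
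\end{proposition}
\begin{proof}
Let $L$ and $L'$ be the sets of alternatives in $A_0$ that give score $0$ to the cells $(1,\vx{12})$ and $(1,\vx{34})$, respectively. An alternative that gives score $0$ to one position gives score $0$ to its whole cell.

\smallskip\noindent
\emph{Step 1: $f(R^-)(L)=0$.}
For $a\in A_0$, let $u_a$ be the uniform lottery on the $G$-orbit of $a$. By Lemma~\ref{lem:orbit}, it suffices to find, for each $a\in L$, a lottery that all agents of $R^-$ strictly \sd-prefer to $u_a$.

Fix an agent $i\in C_\ell$. For a uniformly random $(\alpha,\beta)\in G$, the alternative $\beta(a)$ has distribution $u_a$, and $\theta_i(\beta(a))=\theta_{\alpha^{-1}(i)}(a)$. By Lemma~\ref{lem:sym}, the agent $\alpha^{-1}(i)$ is uniform on $C_\ell$. Thus the probability under $u_a$ that $i$ gets a given score equals the fraction of $C_\ell$ to which $a$ gives that score.

For $k\in[4]$, take a block $(k,\mathrm{id},\emptyset,W)$ with $|W_u|=g_k(u)$ wherever $g_k(u)\ne\bot$. The empty set is admissible for $\{\vx{12},\vx{34}\}$, and the view of this block is $\gamma_k$. Let $a_k$ be the composite alternative consisting of $60/s_k$ copies of this block, followed by blank blocks. This is well defined because $60/s_k\in\{5,6,10\}$. Write $x_\ell(\cdot)$ and $w_\ell(\cdot)$ for the coordinates of a view. In $C_\ell$, the alternative $a_k$ gives score $3$ to exactly $(60/s_k)\,x_\ell(\gamma_k)$ agents and score $0$ to exactly $18\,(60/s_k)\,w_\ell(\gamma_k)$ agents.

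Let $a=(z_1,\dots,z_{10})\in L$ be composite. A permutation $\pi$ maps $V_\ell$ onto $\Gamma_\ell(\pi(\vx{12}))$. Hence, in $C_\ell$, the alternative $a$ gives score $3$ to at most $\sum_jx_\ell(z_j)$ agents and score $0$ to exactly $18\sum_jw_\ell(z_j)$ agents. Here and below, $j$ ranges over the non-blank blocks, and we identify a block with its view.

By Lemma~\ref{lem:cover}, the view of each such $z_j$ has a cover $\lambda^j$ whose cost is at most the size of $z_j$. Since $a\in L$, the first block is some $(k,\pi,X,W)$ with $g_k^X(\pi(\vx{12}))=\bot$. But $g_k^X(\vx{12})=0$, so $\pi(\vx{12})\ne\vx{12}$. We can therefore choose $\lambda^1$ with cost strictly less than the size of $z_1$. Define
\[
\mu_k=\frac{s_k}{60}\sum_j\lambda_k^j\quad(k\in[4]),\qquad
\mu_0=1-\sum_{k=1}^4\mu_k,\qquad
q=\mu_0\,c+\sum_{k=1}^4\mu_ku_{a_k}.
\]
The total size of $a$ is at most $60$, so $\mu_0>0$ and $q$ is a lottery. For $i\in C_\ell$, the covering inequalities give
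\begin{align*}
\Pr\nolimits_q[\theta_i=3]&=\frac1{|C_\ell|}\sum_{j,k}\lambda_k^jx_\ell(\gamma_k)
\ge\frac1{|C_\ell|}\sum_jx_\ell(z_j)\ge\Pr\nolimits_{u_a}[\theta_i=3],\\
\Pr\nolimits_q[\theta_i=0]&=\frac{18}{|C_\ell|}\sum_{j,k}\lambda_k^jw_\ell(\gamma_k)
\le\frac{18}{|C_\ell|}\sum_jw_\ell(z_j)=\Pr\nolimits_{u_a}[\theta_i=0].
\end{align*}
Composite alternatives never give score $2$, so also
\[
\Pr\nolimits_q[\theta_i\ge2]=\Pr\nolimits_q[\theta_i=3]+\mu_0>\Pr\nolimits_{u_a}[\theta_i\ge2].
\]
These three inequalities show that $q\succ_i^{\sd}u_a$.

Now let $a\in L$ be simple. Under $u_a$, an agent in $C_\ell$ gets score $3$ with probability at most $1/|C_\ell|$, and a positive score with probability at most $36/|C_\ell|<1/2$. Take $q=\frac14u_{a_1}+\frac14u_{a_2}+\frac12c$. The alternative $a_1$ gives score $3$ to $288$ agents of $C_1$, and $a_2$ gives score $3$ to $240$ agents of $C_2$. Under $q$, the agent thus gets score $3$ with probability at least $60/|C_\ell|$, and a score of at least $2$ with probability at least $1/2$. Again $q\succ_i^{\sd}u_a$. Since $c\notin L$, this completes Step~1.

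\smallskip\noindent
\emph{Step 2: $f(R^+)(L\cup L')=0$.}
Every agent strictly prefers $c$ to each alternative in $D$, so $f(R^-)(L\cup D)=0$. The set $L\cup D$ is a lower contour set of each agent in the cell $(1,\vx{12})$. Adding these agents one at a time and applying (P1), we obtain $f(R^+)(L)=0$. The automorphism of $R^+$ from Lemma~\ref{lem:sym} maps $L$ to $L'$, so $f(R^+)(L')=0$ as well.

\smallskip\noindent
\emph{Step 3: $U\subseteq L\cup L'$.}
A simple alternative in $U$ gives positive scores to at most one cell other than $(1,\vx{13})$, so it lies in $L\cup L'$. For a composite alternative in $U$ with first block $(k,\pi,X,W)$, the value $g_k^X(\pi(\vx{13}))$ is a positive number. The vertex $\pi(\vx{13})$ shares exactly one element with each of $\pi(\vx{12})$ and $\pi(\vx{34})$. By Lemma~\ref{lem:endpoint}, one of these two vertices has value $\bot$. Hence the alternative lies in $L\cup L'$.
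\end{proof}

Proposition~\ref{prop:zero} and Lemma~\ref{lem:part} immediately give our first impossibility.

\begin{theorem}\label{th:share}
Suppose that preferences may contain ties and $m\ge2^{1700}$. No anonymous, neutral and weakly \sd-efficient SDS satisfies both (P1) and positive share. In particular, no such SDS satisfies both strong \sd-participation and positive share.
\end{theorem}

Proposition~\ref{prop:zero} does not yet contradict very strong participation. Agent $i^*$ might gain by moving probability between his lower classes. To rule this out, we add agents until the outcome without $i^*$ lies entirely in $M$, while the outcome with $i^*$ still avoids $U$. We remove the alternatives of $A_0\setminus M$ in eleven layers.

\begin{lemma}\label{lem:layers}
The set $A_0\setminus M$ has a partition into possibly empty sets $Y_1,\dots,Y_{11}$, with $Y_1=U$, that has the following property. For each $a\in Y_r$ there are $b,b'\in M\cup\bigcup_{r'>r}Y_{r'}$ such that every agent of $R^+-i^*$ weakly prefers $b$ or $b'$ to $a$.
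\end{lemma}
\begin{proof}
Let $h(a)$ be the number of agents of $R^+$ to which $a$ gives score $3$. The numerical values of $g_k$ sum to at most $4.8\,s_k$, so $h(a)\le288$ for all $a\in A_0$. Put $Y_1=U$. Place an alternative $a\in A_0\setminus(U\cup M)$ in $Y_r$ if $2\le r\le10$ and $2^{10-r}<h(a)\le2^{11-r}$, and in $Y_{11}$ if $h(a)\le1$.

In a composite alternative, we can lower any one score from $3$ to $1$ by deleting an element from a set $W_u$. The result is again a composite alternative, and all other scores are unchanged.

Let $a\in Y_1$. If $a$ is simple, take $b=b'=c$. If $a$ is composite, obtain $b=b'$ by lowering the score of $i^*$ to $1$; this alternative lies in a later layer.

Let $a\in Y_r$ with $2\le r\le10$. Then $h(a)\ge2$, so $a$ is composite. Split the agents with score $3$ into two sets, each of size at most $2^{10-r}$. Obtain $b$ by lowering the scores of the first set, and $b'$ by lowering those of the second. The score of $i^*$ is unchanged, so both alternatives lie in later layers. Every agent keeps his score in at least one of them.

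Finally, let $a\in Y_{11}$. If $h(a)=0$, take $b=b'=c$. Otherwise exactly one agent $i\ne i^*$ has score $3$. Let $b$ be the simple alternative for the position $i$ and the cell of $i^*$, and let $b'=c$. Both belong to $M$. Agent $i$ is indifferent between $b$ and $a$, and all other agents weakly prefer $c$ to $a$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that preferences may contain ties and $m\ge2^{1700}$. No anonymous, neutral and weakly \sd-efficient SDS satisfies both (P1) and (P2).
\end{theorem}
\begin{proof}
Suppose that $f$ is such an SDS. Put $Z_0=\emptyset$ and $D_0=D$. For $r=1,\dots,11$, let $J_r$ consist of the best $|Z_{r-1}|+|Y_r|$ alternatives of $D_{r-1}$ in the fixed order, and put
\[
Z_r=Z_{r-1}\cup Y_r\cup J_r,\qquad D_r=D_{r-1}\setminus J_r.
\]
We have $|Z_r|=2(|Z_{r-1}|+|Y_r|)$, and hence $|Z_{11}|\le2^{11}|A_0|<2^{1692}$. So $D$ is large enough for these choices.

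We construct profiles $P_0,\dots,P_{11}$, none containing $i^*$, with the following properties.
\begin{itemize}
\item[(a)] $f(P_r)(Z_r)=0$.
\item[(b)] $f(P_r+i^*)(U)=0$.
\item[(c)] Every agent of $P_r$ ranks $D_r$ below all other alternatives, in the fixed order. He ranks $A\setminus Z_r$ in the same way as some agent of $R^+-i^*$.
\end{itemize}
The profile $P_0=R^+-i^*$ has these properties by Proposition~\ref{prop:zero}.

Suppose that $P_{r-1}$ has been constructed. Choose an involution $\tau$ of $A$ that exchanges $Z_{r-1}\cup Y_r$ with $J_r$ and fixes every other alternative. We require that $\tau(U)$ consist of the worst $|U|$ alternatives of $J_r$, and that $\tau(Z_{r-1})$ consist of the worst $|Z_{r-1}|$ alternatives of $J_r$. This is possible because $Z_0=\emptyset$ and $Y_1=U$, while $U\subseteq Z_{r-1}$ for $r\ge2$.

For each agent $i$ of $P_{r-1}$, introduce a new agent $i'$ with
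\[
a\pref_{i'}b\iff\tau(a)\pref_i\tau(b).
\]
Let $P_r$ consist of the old and the new agents. Since $\tau$ fixes $A\setminus Z_r$ pointwise, including $D_r$, property (c) holds for $P_r$.

By (c) and the choice of $\tau$, the sets $D_r\cup\tau(U)$ and $D_r\cup\tau(Z_{r-1})$ are lower contour sets of every old agent. Hence $D_r\cup U$ and $D_r\cup Z_{r-1}$ are lower contour sets of every new agent. The set $D_r$ has probability zero in both $P_{r-1}$ and $P_{r-1}+i^*$, because all their agents strictly prefer $c$ to its members. We add the new agents one at a time to each of these two profiles. By (P1) and the induction hypothesis,
\[
f(P_r)(Z_{r-1})=0\qquad\text{and}\qquad f(P_r+i^*)(U)=0.
\]
In particular, (b) holds.

It remains to prove (a). Exchanging each $i$ with $i'$ and applying $\tau$ is an automorphism of $P_r$ of order two. Let $a\in Y_r$, so that its orbit is $\{a,\tau(a)\}$, and take $b,b'$ from Lemma~\ref{lem:layers}. The alternatives $a,b,b'$ lie in $A_0\setminus Z_{r-1}$, and $\tau(a)\in D_{r-1}$. By (c), every old agent $i$ weakly prefers one of $b,b'$ to $a$, and strictly prefers both to $\tau(a)$. Therefore
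\[
\tfrac12b+\tfrac12b'\ \succ_i^{\sd}\ \tfrac12a+\tfrac12\tau(a).
\]
Both lotteries are invariant under $\tau$, since $b,b'\notin Z_r$. The same comparison thus holds for $i'$. Lemma~\ref{lem:orbit} gives $f(P_r)(a)=0$. We have shown that $Z_{r-1}\cup Y_r$ has probability zero in $P_r$. By symmetry, so does its image $J_r$, and (a) follows.

Finally, consider $P_{11}$. The set $Z_{11}$ has probability zero by (a), and $D_{11}$ has probability zero by (c) and weak \sd-efficiency. The remaining alternatives are exactly those in $M=E_{i^*}^2$. Now (P2) gives $f(P_{11}+i^*)(U)>0$, which contradicts (b).
\end{proof}

Together with Lemma~\ref{lem:part}, this answers the question of~\cite{BBH15} for anonymous and neutral SDSs.

\begin{corollary}\label{cor:main}
Suppose that preferences may contain ties and $m\ge2^{1700}$. No anonymous, neutral and weakly \sd-efficient SDS satisfies very strong \ul-participation or very strong \sd-participation. In particular, no anonymous and neutral SDS combines very strong \sd-participation with \sd-efficiency or with \dl-efficiency.
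\end{corollary}

\begin{remark}
Corollary~\ref{cor:main} fails if weak \sd-efficiency is replaced with ex post efficiency, as RSD, MR and RMEC show. It also fails if very strong \sd-participation is replaced with strong \sd-participation, as BO shows. Likewise, BO and ESR show that neither positive share nor participation can be dropped from Theorem~\ref{th:share}.
\end{remark}

\begin{remark}
The proofs use the axioms only on profiles with at most $2538$ agents for Theorem~\ref{th:share}, and at most $2537\cdot2^{11}+1$ agents for Theorem~\ref{th:main}. They use anonymity and neutrality only to conclude that an automorphism of a profile preserves the support of the outcome. Indeed, Lemma~\ref{lem:orbit} holds under this weaker assumption if $\varepsilon$ is chosen small enough.
\end{remark}

\section{Conclusions}

With ties and sufficiently many alternatives, an anonymous and neutral SDS that satisfies very strong \sd-participation must sometimes return a lottery that all agents would strictly prefer to replace. The inefficiency of RSD, MR and RMEC is therefore unavoidable in this class. Under the same assumptions, Theorem~\ref{th:share} shows that the failure of ESR to satisfy strong \sd-participation~\cite{Aziz16} is shared by every \sd-efficient rule with positive share.

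Our results make no claim about rules that give up anonymity or neutrality. They also do not cover very strong \dl-participation, since our derivation of (P1) does not apply to it. We have not tried to optimize the size of the construction, and we end with the question that it raises: what is the smallest number of alternatives for which anonymity, neutrality, \sd-efficiency and very strong \sd-participation are incompatible?

\end{document}
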